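# A network pays for every input weight its target needs, no matter how often the weight is shared

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with a fully connected input layer, trained by gradient descent, needs linearly many examples to learn a single input feature. We determine what happens for an arbitrary target when the input layer is fully connected, locally connected, or shared across patches or tokens, as in convolutional networks and transformers.

Let $w$ be the number of input weights needed to approximate the target, when all upper layers and all inner products between tokens that share weights are free. For rotation invariant input distributions and binary labels, we prove that $\Omega(w)$ examples are necessary. The constant is absolute: it does not depend on the number of tokens, the number of separately parameterized patches, or the smoothness of the target. At constant accuracy, a rotation invariant algorithm matches the bound up to a logarithmic factor.

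The proof rests on a version of Chang's lemma for products of rotation groups that holds in all unitary representations at once. The corresponding spectral bound for $SO(d)$ was known for sets of measure at least $e^{-cd}$. Ours remains informative down to measure $e^{-cd^2}$.

## 1 Introduction

Most neural networks begin with a dense linear layer. A multilayer perceptron applies it once to the whole input. A transformer applies the same layer to every token, and a locally connected network has a separate layer for every patch. From a rotation invariant initialization, gradient descent cannot tell in which basis the inputs of such a layer are written.

Warmuth, Kotłowski and Amid (2021) showed what this costs the multilayer perceptron. It needs $\Omega(d)$ examples to learn one of $d$ features, while their sparse "spindly" network needs $O(\log d)$. That result concerns one target and one kind of input layer. We give the cost for every target and for all the input layers just listed.

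Call a weight vector of the input layer a *filter*. Let $\Delta(w)$ be the smallest error with which the target can be computed from filters having $w$ weights in total. The computation above the filters is arbitrary, and may use inner products between tokens that share filters. We prove that after $k$ examples with binary labels, every such network has expected square error at least
$$(1-\varepsilon)\,\Delta\big(Ck/\varepsilon^2\big),$$
where $C$ is an absolute constant. For instance, take a transformer with $d$-dimensional tokens. Whatever its width, depth and context length, it can do little better than a function of $O(k/d)$ linear features of the tokens and of their geometry up to rotation.

This does not follow from counting parameters. The target is a single function, and the network may be designed for it. One has to rule out that some function needs many filters and yet has few noticeably different rotated copies. Weight sharing makes this hard. With $d$ or more tokens the target can be any function on the group $SO(d)$, so every irreducible representation of the group can occur.

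The proof has three components.

1. We reveal to the learner every subspace about which it already has much information. This cannot happen too often.
2. By revealing a few more directions, we trade an arbitrary representation for an exterior power without increasing the learner's error.
3. An antisymmetric tensor of order $t$ must spread over at least $t$ directions. Predicting its rotated copy therefore takes enough information to pay for everything revealed in the second step.

**Previous work.** Lower bounds from rotation invariance go back to Ng (2004) and Warmuth and Vishwanathan (2005). Warmuth et al. (2024) and Ghosh et al. (2026) treat sparse targets with noisy labels. We use the same first step as these papers, which is to rotate the problem at random.

Li, Zhang and Arora (2021) prove an $\Omega(d^2)$ bound for one quadratic threshold function. Wang and Wu (2023) and Lahoti et al. (2024) separate convolutional, locally connected and fully connected networks on particular tasks. Each of these proofs estimates the size of the set of transformed copies of its own target. Abbe and Boix-Adserà (2022) treat general targets, but for gradient descent with noisy gradients. For inner product kernels there is an answer for all targets, in terms of polynomial degree (Ghorbani et al., 2021). Theorem 1 is an answer of that kind for networks that learn their features.

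Chang's lemma (Chang, 2002) says that the large Fourier coefficients of a dense set in an abelian group span few dimensions. Impagliazzo, Moore and Russell (2014) prove it by entropy. For a symmetric set of measure $\alpha\ge e^{-cd}$ in $SO(d)$, Ellis, Kindler, Lifshitz and Minzer (2024, Theorem 2.1) bound all nontrivial eigenvalues of the averaging operator by $\sqrt{C\ln(1/\alpha)/d}$. Smaller sets can have large eigenvalues, and Theorem 2 shows that they all come from one low-dimensional subspace.

We borrow three ideas. Fixing a maximal set of over-determined coordinates is standard in communication complexity (Göös et al., 2016). The sampling step in the proof of Theorem 2 is that of Croot and Sisask (2010). The cancellation in Lemma 10 is adapted from Christiansen's (2024) estimate for fermionic density matrices.

**Outline.** Section 2 gives the definitions. Section 3 states the lower bound and the matching upper bound, and works out three targets. Section 4 proves the theorem on rotation groups, with one lemma deferred to Appendix A. We then discuss the limits of the result and some open problems.

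## 2 Notations and setup

An *instance* is a tuple $x=(x_0,X_1,\dots,X_B)$. Each *block* $X_j$ is a $T_j\times d_j$ matrix with $d_j\ge3$, whose rows are called *tokens*. The vector $x_0$ holds any further input, such as a graph or features read through spindly edges. The group
$$G=SO(d_1)\times\dots\times SO(d_B)$$
acts by $O\cdot x=(x_0,X_1O_1^\top,\dots,X_BO_B^\top)$. An algorithm is *rotation invariant* if applying the same $O\in G$ to all training instances and the test instance leaves the distribution of its prediction $\hat y$ unchanged.

We consider networks of the form $\hat y=N(x_0,X_1W_1,\dots,X_BW_B;Z)$, where $N$ is arbitrary and $Z$ denotes the upper weights. This covers the following input layers.

| Input layer | $B$ | $T_j$ | $d_j$ |
|---|---|---|---|
| fully connected | 1 | 1 | input dimension |
| locally connected, disjoint patches | number of patches | 1 | patch size |
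| shared patch or token embedding | 1 | number of tokens | token dimension |
| overlapping convolution, graph network | 1 | number of positions | number of channels |

Suppose that the $W_j$ are initialized from rotation invariant distributions, independently of each other and of $Z$. Then gradient descent is rotation invariant, by the induction of Warmuth et al. (2021). Replacing $X_j$ by $X_jO_j^\top$ and $W_j$ by $O_jW_j$ preserves $X_jW_j$. It also multiplies the gradient in $W_j$, which has the form $X_j^\top\delta_j$, by $O_j$.

A *problem* is a distribution of $(x,y)$ with $\mathbb E y^2<\infty$ in which the law of $x$ is invariant under $G$. The tokens may otherwise depend on each other in any way. The *target* is $f(x)=\mathbb E[y\mid x]$. The *error* of an algorithm is $\mathbb E(\hat y-f(x))^2$, averaged over $k$ i.i.d. training examples, the test instance and the algorithm's randomness.

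We write $h=I(x;y)$ for the mutual information in nats and assume that it is finite. Binary labels give $h\le\ln2$. Additive Gaussian noise of variance $\sigma^2$ gives $h\le\frac12\ln(1+\operatorname{Var}f/\sigma^2)$.

A choice of filters is a tuple $E=(E_1,\dots,E_B)$ of subspaces $E_j\subseteq\mathbb R^{d_j}$. Its number of weights and its stabilizer are
$$w(E)=\sum_j d_j\dim E_j,\qquad G_E=\{O\in G:\ O_jv=v\text{ for all }j\text{ and all }v\in E_j\}.$$
A function is invariant under $G_E$ exactly when it depends only on $x_0$, the projections of the tokens on the $E_j$, the Gram matrices $X_jX_j^\top$, and one orientation sign per block. The sign is present only if $E_j$ and the tokens together span $\mathbb R^{d_j}$. We define
$$\Delta(w)=\min\big\{\mathbb E(f(x)-g(x))^2:\ g\text{ is invariant under some }G_E\text{ with }w(E)\le w\big\}.$$

All representations are continuous and unitary, on separable complex Hilbert spaces. The one of direct interest is $(\pi(O)f)(x)=f(O^{-1}\cdot x)$ on square integrable functions. In any representation, $\Pi_E$ is the orthogonal projection onto the vectors fixed by $G_E$. For a probability measure $\nu$ on $G$, $\mathrm{KL}(\nu)$ is its relative entropy with respect to Haar measure.

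## 3 Lower bound for any target and any rotation invariant algorithm

**Theorem 1.** *There is an absolute constant $C$ such that for every problem and every $\varepsilon\in(0,1)$, any rotation invariant algorithm that receives $k$ examples has error at least*
$$(1-\varepsilon)\,\Delta\big(Ckh/\varepsilon^2\big).$$

The reason is that an average of rotated copies of any vector is close to a vector that uses few filters.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For every probability measure $\nu$ on $G$ and every $\varepsilon\in(0,1]$, there is a tuple $E$ with $w(E)\le C_0\,\mathrm{KL}(\nu)/\varepsilon$ such that for every representation $\pi$ and every vector $f$, the average $g=\int\pi(O)f\,d\nu(O)$ satisfies*
$$\|g-\Pi_Eg\|^2\le\varepsilon\,\big(\|f\|^2-\|g\|^2\big).$$

For $G=SO(d)$ and $\varepsilon>C_0\mathrm{KL}(\nu)/d$ the subspace must be zero, which recovers the bound of Ellis et al. for this group. Theorem 2 is proved in Section 4.

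**Proof of Theorem 1.** Draw $O$ from Haar measure and let $S=(O\cdot x_i,y_i)_{i\le k}$ be the rotated training set. The law of $x$ is invariant. So for fixed $O$, each rotated example has relative entropy $h$ with respect to the product of the laws of $x$ and $y$. Hence $I(O;S)\le kh$. Equivalently, the posterior $\nu_S$ of $O$ satisfies $\mathbb E\,\mathrm{KL}(\nu_S)\le kh$.

By rotation invariance, the algorithm has the same error when it predicts $\pi(O)f$ from $S$. The rotated test instance is independent of $(O,S)$. So the error is at least $\mathbb E v_S$, where
$$g_S=\int\pi(O)f\,d\nu_S,\qquad v_S=\int\|\pi(O)f-g_S\|^2d\nu_S=\|f\|^2-\|g_S\|^2 .$$

With probability at least $1-\varepsilon/2$ we have $\mathrm{KL}(\nu_S)\le2kh/\varepsilon$. Fix such an $S$ and apply Theorem 2 to $\nu_S$ with $\varepsilon/2$. We get a tuple $E$ with $w(E)\le4C_0kh/\varepsilon^2$ and
$$\int\|\pi(O)f-\Pi_Eg_S\|^2d\nu_S=v_S+\|g_S-\Pi_Eg_S\|^2\le(1+\varepsilon/2)\,v_S .$$
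For each $O$, the function $\pi(O)^{-1}\Pi_Eg_S$ is invariant under $G_{O^{-1}E}$. So the integrand on the left is at least $\Delta(w(E))$. Since $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$, the theorem follows with $C=4C_0$. ∎

Unlabeled examples are independent of $(O,S)$, so any number of them may be added. The next theorem shows that rotation invariance imposes almost no further cost. Its proof is in Appendix B.

**Theorem 3.** *Let $|y|\le1$. Let $\delta>0$ and $\tau\in(0,1]$ be such that $\|\pi(O)f-f\|^2\le\delta$ whenever $\max_j\|O_j-I\|_{\rm op}\le\tau$. For every $w$ there is a rotation invariant algorithm, depending on $f$, whose error after $k$ examples is at most*
$$2\Delta(w)+2\delta+\frac{8w\ln(9/\tau)}{k+1}.$$

Such a $\tau$ exists for every target and every $\delta$. It is inverse polynomial when $1/\delta$, the Lipschitz constant of $f$ and the second moment of $x$ are polynomially bounded.

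Let $w^*(\varepsilon)$ be the least $w$ with $\Delta(w)\le\varepsilon$. Let $k^*(\varepsilon)$ be the least number of examples with which some rotation invariant algorithm reaches error $\varepsilon$. For $\pm1$ labels and $\delta=\varepsilon/8$, the two theorems give, with an absolute $c>0$,
$$c\,w^*(2\varepsilon)\ \le\ k^*(\varepsilon)\ \le\ \frac{16\ln(9/\tau)}{\varepsilon}\;w^*(\varepsilon/8).$$

### 3.1 Three targets

In these examples all entries of the tokens are independent standard Gaussians.

*The sign of a minor.* Take one block with $T\le d/2$ tokens. Let $y$ be the sign of the determinant of the first $T$ columns of $X$. For $T=1$ this is the sign of a single feature.

If $\dim E<T$, then $E^\perp$ contains a unit vector supported on the first $T$ coordinates and another supported on the rest. The rotation that negates both lies in $G_E$ and negates $y$, so $\Pi_Ey=0$. Thus $\Delta(w)=1$ for $w<Td$, and error below $1-\varepsilon$ takes $\Omega(\varepsilon^2Td)$ examples.

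*An XOR of patches.* Take $B$ patches of size $p\ge3$, and let $y$ be the product of the signs of their first coordinates. With a locally connected layer, $\Pi_Ey=0$ as soon as one patch has no filter. Error below $1-\varepsilon$ therefore takes $\Omega(\varepsilon^2Bp)$ examples. With a shared layer, $\Delta(p)=0$.

*A comparison of neighboring tokens.* Take one block with tokens $x_1,\dots,x_T$, where $T\ge2$ and $d\ge4$ is even. Put $z_M=\sum_{t<T}x_t^\top Mx_{t+1}$. The target $\operatorname{sign}z_I$ needs no filters. Now let $y=\operatorname{sign}z_A$, where $A$ is diagonal with $d/2$ entries $+1$ and $d/2$ entries $-1$.

The functions $z_M$ form a subrepresentation, with $\|z_M\|^2=(T-1)\|M\|_F^2$. The substitution $x_t\mapsto A^tx_t$ turns $z_A$ into $z_I$, which shows that each $\mathbb E[y\,x_tx_{t+1}^\top]$ is a multiple of $A$. So the projection of $y$ on this subrepresentation is a multiple of $z_A$. Its squared norm is $(\mathbb E|z_A|)^2/\mathbb Ez_A^2\ge1/81$, by Hölder's inequality and the hypercontractive bound $\mathbb Ez_A^4\le81(\mathbb Ez_A^2)^2$.

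If $\dim E\le d/4$ and $z_M$ is invariant under $G_E$, then $M$ is a multiple of $I$ plus a matrix of rank at most $d/4$. This forces $\|A-M\|_F^2\ge d/4$. Hence $\Delta(d^2/4)\ge1/324$, and a small constant error takes $\Omega(d^2)$ examples for every context length.

## 4 Proof of Theorem 2

We first prove a statement with a fixed constant $\eta=10^{-4}$ and then amplify it.

**Proposition 4.** *There is an absolute constant $C_1$ with the following property. Let $O$ be Haar distributed on $G$ and let $S$ be a random variable with $I(O;S)<\infty$. Then there is a tuple $E$ with $w(E)\le C_1I(O;S)$ such that for every representation $\pi$ and vector $f$,*
$$\mathbb E\big\|\pi(O)f-\mathbb E[\pi(O)f\mid S]\big\|^2\ \ge\ \eta\,\|f-\Pi_Ef\|^2 .$$

**Proof of Theorem 2.** We may assume $\mathrm{KL}(\nu)<\infty$. Let $m=\lceil1/(\eta\varepsilon)\rceil$. Draw $Q_1,\dots,Q_m$ from $\nu$ and $O$ from Haar measure, all independently, and put $S=(OQ_1,\dots,OQ_m)$. Then $I(O;S)\le m\,\mathrm{KL}(\nu)$. Take $E$ from Proposition 4.

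The vector $\frac1m\sum_i\pi(OQ_i)f$ is a function of $S$. It estimates $\pi(O)g$ with mean square error $(\|f\|^2-\|g\|^2)/m$. By Proposition 4 applied to $g$, this error is at least $\eta\|g-\Pi_Eg\|^2$. So we may take $C_0=2C_1/\eta$. ∎

### 4.1 Revealing subspaces

Fix $O$ and $S$ as in Proposition 4. For a tuple $E$ write $n_j=d_j-\dim E_j$, so that $G_E\cong\prod_jSO(n_j)$. To *reveal* $E$ is to give the learner the restriction $O|_E$, or equivalently the coset $OG_E$. Define
$$J(E)=I(O|_E;S),\qquad \kappa(E)=\sum_j\ \sum_{i=n_j+1}^{d_j}i .$$
When we enlarge $E$, we call the increase of $J$ the *gain* and the increase of $\kappa$ the *cost*. Gains are nonnegative. Revealing $m$ more dimensions of block $j$ costs at most $n_jm$. Also $w(E)\le2\kappa(E)$.

Write $O=RU$, where $R$ is a Borel representative of the coset $OG_E$. Then $U$ is Haar distributed on $G_E$ and independent of $R$. Put $S_E=(S,R)$. By the chain rule, for $E'\supseteq E$,
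$$J(E')-J(E)=I(U|_{E'};S_E).\tag{1}$$

For a vector $f$ in a representation $\pi$ of $G_E$, define
$$\ell_E(f)=\mathbb E\big\|\pi(U)f-\mathbb E[\pi(U)f\mid S_E]\big\|^2 .$$
Multiplying $U$ on the left by an element known to the learner does not change this error. So $\ell_E$ does not depend on the choice of $R$. For the same reason, if $E'\supseteq E$, then $\ell_{E'}(f)$ is the least mean square error in estimating $\pi(U)f$ from $S_E$ and $U|_{E'}$. In particular $\ell_{E'}(f)\le\ell_E(f)$.

A unit vector $f$ is *predictable given $E$* if $\ell_E(f)\le\eta$. Every irreducible representation of $G_E$ is a tensor product $\bigotimes_j\pi_j$. We call block $j$ *active* if $\pi_j$ is nontrivial.

### 4.2 Trading one representation for another

The next lemma lets us pass to any component of a restricted representation, however little of $f$ lies in it.

**Lemma 5.** *Let $f$ be predictable given $E$, in an irreducible representation $\pi$ of $G_E$. Let $E'\supseteq E$, and let $\mathcal V\ne0$ be a subspace invariant under $G_{E'}$. Then for some $Q\in G_E$, the space $\pi(Q)\mathcal V$ contains a vector that is predictable given $QE'$.*

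**Proof.** Let $P_Q$ be the orthogonal projection onto $\pi(Q)\mathcal V$. This space is invariant under $G_{QE'}$. By Schur's lemma, the Haar average of $P_Q$ over $G_E$ is $\beta I$ for some $\beta>0$.

Let $g=\mathbb E[\pi(U)f\mid S_E]$. We have $\pi(U)P_Qf=P_{UQ}\,\pi(U)f$, and $P_{UQ}$ depends on $U$ only through $U|_{QE'}$. So $P_{UQ}\,g$ is an available estimator once $QE'$ is revealed, and
$$\ell_{QE'}(P_Qf)\le\mathbb E\|P_{UQ}(\pi(U)f-g)\|^2 .$$
Averaged over $Q$, the right side equals $\beta\,\ell_E(f)\le\beta\eta$, while $\|P_Qf\|^2$ averages to $\beta$. Hence some $Q$ has $P_Qf\neq0$ and $\ell_{QE'}(P_Qf)\le\eta\|P_Qf\|^2$. ∎

An irreducible representation of $SO(n)$ has an integer highest weight $\lambda$ with $\lfloor n/2\rfloor$ entries. Its *height* $q\le n/2$ is the number of nonzero entries. We use the classical branching rule (Goodman and Wallach, 2009, Section 8.1). The restriction to $SO(n-1)$ contains exactly the representations whose highest weights $\mu$ satisfy
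$$\begin{aligned}&\lambda_1\ge\mu_1\ge\lambda_2\ge\dots\ge\lambda_m\ge|\mu_m| &&\text{if } n=2m+1,\\ &\lambda_1\ge\mu_1\ge\lambda_2\ge\dots\ge\mu_{m-1}\ge|\lambda_m| &&\text{if } n=2m.\end{aligned}$$
For $t<n/2$, the weight with $t$ ones followed by zeros belongs to the exterior power $\Lambda^t\mathbb C^n$.

**Lemma 6.** *Let $n\ge6$. Restricted to $SO(n-q)$, an irreducible representation of $SO(n)$ of height $q$ contains $\Lambda^t\mathbb C^{n-q}$ whenever $0\le t\le q$ and $t<(n-q)/2$. In particular it contains the trivial representation.*

**Proof.** The weight $\mu_i=\max(|\lambda_{i+1}|,\mathbf 1[i\le t])$ satisfies the branching rule, where missing entries of $\lambda$ count as zero. Repeating this step $q$ times leaves the weight $\mathbf 1[i\le t]$. ∎

### 4.3 Predictable vectors yield gains

For blocks of bounded dimension, the dimension of the representation is enough.

**Lemma 7.** *Let $f$ be predictable given $E$, in an irreducible representation with $s\ge1$ active blocks, each having $n_j\ge3$. Revealing these blocks completely gains at least $s/4$.*

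**Proof.** The representation has dimension at least $3^s$. Let $g=\mathbb E[\pi(U)f\mid S_E]$, so that $\|g\|\le1$. The event $\|\pi(U)f-g\|\le1/4$ has probability $p\ge1-16\eta$, and it implies $|\langle\pi(U)f,g\rangle|\ge3/4$.

If $U$ were independent of $S_E$, Schur orthogonality would bound the probability of this event by $\frac{16}9\,3^{-s}\le(16/27)^s$. By (1) and data processing, the gain is at least $p\,s\ln\frac{27}{16}-H(p)\ge s/4$, where $H$ is the binary entropy. ∎

For large blocks we work in the representation
$$\mathcal H=\bigotimes_{j\text{ active}}\Lambda^{t_j}(E_j^\perp\otimes\mathbb C),\qquad 1\le t_j\le n_j/4,\qquad n_j\ge5\cdot10^4 .\tag{2}$$
We view $\mathcal H$ inside the exterior algebra of the direct sum of the spaces $E_j^\perp\otimes\mathbb C$. For a real vector $u$, let $c(u)$ be contraction with $u$, whose adjoint is exterior multiplication by $u$. For a real orthonormal basis $(e_a)$ adapted to the blocks, the operators $c_a=c(e_a)$ satisfy
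$$c_ac_b+c_bc_a=0,\qquad c_ac_b^*+c_b^*c_a=\delta_{ab}.$$
Moreover $\|c(u)\|\le\|u\|$ and $\pi(U)c(u)\pi(U)^*=c(Uu)$. The sum of $c_a^*c_a$ over block $j$ equals $t_j$ on $\mathcal H$.

A unit vector $f\in\mathcal H$ defines a real symmetric matrix $\rho_j$ on $E_j^\perp$ by $u^\top\rho_ju=\|c(u)f\|^2/t_j$. It satisfies
$$\operatorname{tr}\rho_j=1,\qquad0\preceq\rho_j\preceq I/t_j .$$
The last bound is the reason for using exterior powers. Call block $j$ *concentrated* if the top $\lfloor n_j/100\rfloor$ eigenvalues of $\rho_j$ sum to at least $1/2$, and *spread* otherwise.

**Lemma 8.** *Let $f\in\mathcal H$ be predictable given $E$, and let block $j$ be concentrated. Then there is a subspace of $E_j^\perp$, of some dimension $m\ge t_j/10$, such that revealing it gains at least $(n_j-2)m/200$.*

**Proof.** Drop the index $j$ from $n,t,\rho$. Let $P_m$ project on the top $m$ eigenvectors of $\rho$, and put $P=P_{\lfloor n/100\rfloor}$. Define a seminorm on $\mathcal H$ by $|v|_P^2=\frac1t\sum_u\|c(u)v\|^2$, where $u$ runs over an orthonormal basis of the range of $P$. Then $|v|_P\le\|v\|$ and $|f|_P^2\ge1/2$.

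Let $U'$ be a conditionally independent copy of $U$ given $S_E$, and put $V=U'^{-1}U$. Then $\mathbb E\|\pi(V)f-f\|^2=2\ell_E(f)\le2\eta$. By the triangle inequality,
$$\mathbb E\operatorname{tr}(PV_j\rho V_j^\top)=\mathbb E|\pi(V)f|_P^2\ge\big(\sqrt{1/2}-\sqrt{2\eta}\big)^2\ge0.4 .$$

Let $r_1\ge\dots\ge r_n$ be the eigenvalues of $\rho$, and set $r_{n+1}=0$. Then $\rho$ is the convex combination of the matrices $P_m/m$ with weights $m(r_m-r_{m+1})$. The weights with $m<t/10$ sum to at most $\sum_{m<t/10}r_m\le0.1$. Therefore some $m\ge t/10$ has $\mathbb E\Phi^2\ge0.3\,m$, where
$$\Phi=\|P\,U_j'^\top U_jP_m\|_F\le\sqrt m .$$
It follows that $\mathbb E\Phi\ge0.3\sqrt m$.

For fixed $U'$, the function $\Phi$ is 1-Lipschitz in $U_j$ for the Frobenius norm. Its Haar mean is at most $\sqrt{m/100}$. Every 1-Lipschitz function on $SO(n)$ satisfies $\ln\mathbb Ee^{\theta(\Phi-\mathbb E\Phi)}\le2\theta^2/(n-2)$ under Haar measure (Meckes, 2019, Chapter 5). Data processing and the Donsker–Varadhan inequality now give
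$$I(U_jP_m;S_E)\ge I(U_jP_m;U')\ge\sup_{\theta\ge0}\Big(0.2\,\theta\sqrt m-\frac{2\theta^2}{n-2}\Big)=\frac{(n-2)m}{200}.$$
By (1), this bounds the gain from revealing the range of $P_m$. ∎

**Lemma 9.** *Let $f\in\mathcal H$ be predictable given $E$, and let all active blocks be spread. Revealing them completely gains at least $10^{-8}\sum_{j\text{ active}}n_j^2$.*

The proof is in Appendix A. It shows that near $f$, the orbit of $f$ extends in a constant fraction of all available directions.

### 4.4 Proof of Proposition 4

Call $E$ *proper* if no $n_j$ equals 1 or 2. Let $\gamma=10^{-21}$. Among the proper tuples with $J(E)\ge\gamma\kappa(E)$, choose one for which the integer $\kappa(E)$ is largest. The zero tuple qualifies, so such an $E$ exists, and $w(E)\le2I(O;S)/\gamma$.

We claim that no nontrivial irreducible representation of $G_E$ contains a vector that is predictable given $E$. This proves the proposition. Indeed, any representation of $G$ splits into an orthogonal sum of irreducible representations of $G_E$, and $\ell_E$ is additive over the sum. So $\ell_0(f)\ge\ell_E(f)\ge\eta\|f-\Pi_Ef\|^2$.

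Suppose the claim fails for $\bigotimes_j\pi_j$. We will enlarge $E$ to a proper tuple, with a positive gain that is at least $\gamma$ times the cost. This contradicts the choice of $E$.

Let $q_j$ be the height of $\pi_j$. Call an active block *small* if $n_j<10^5$ and *large* otherwise. Let $s$ be the number of small blocks, and let $D_0=\sum_{j\text{ large}}n_jq_j$.

*Case $s\ge D_0$.* By Lemmas 5 and 6, we can reveal $q_j$ dimensions in each large block and obtain a predictable vector in $\bigotimes_{j\text{ small}}\pi_j$. Then reveal the small blocks completely. By Lemma 7 the gain is at least $s/4$. The total cost is at most $D_0+10^{10}s\le(1+10^{10})s$, and the resulting tuple is proper.

*Case $s<D_0$.* By Lemmas 5 and 6, we can reveal the small blocks completely, reveal $q_j$ dimensions in each large block, and obtain a predictable vector in the representation (2) with $t_j=\lceil q_j/8\rceil$. From now on $n_j$ is the dimension left after this step. It is at least $q_j$ and at least half of its former value, so the conditions in (2) hold. The cost of this step is at most
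$$(1+10^{10})D_0\le16\,(1+10^{10})\sum_{j\text{ large}}n_jt_j .$$

As long as some active block $j$ is concentrated for the current vector, do the following.

1. Take the subspace given by Lemma 8, and call its dimension $m_j$.
2. By Lemmas 5 and 6, reveal $t_j$ dimensions of block $j$ and pass to a predictable vector in the representation (2) with the factor $j$ removed.
3. Reveal the subspace from step 1 as well. The new vector remains predictable.

This round costs at most $n_j(t_j+m_j)$. Since $J$ is monotone, it gains at least $(n_j-2)m_j/200$.

When the loop ends, all remaining active blocks are spread. Reveal them completely, apply Lemma 9, and put $m_j=n_j$ for them. Finally, reveal the rest of any block with only one or two dimensions left, at a cost of at most 3 each. The resulting tuple is proper.

The total gain is at least $10^{-8}\sum_{j\text{ large}}n_jm_j$. Since $t_j\le10\,m_j$ for every large block, the total cost is at most $10^{13}\sum_{j\text{ large}}n_jm_j$. This is the required contradiction. ∎

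## 5 Shortcomings of the lower bound

1. The input distribution must be invariant under $G$. Otherwise the instances themselves carry information about the basis. The theorem therefore does not cover $\pm1$ features.
2. The labels must carry finite information. An exact real label can encode the whole instance in its low-order digits. For a fully connected layer, $d$ such examples reveal the basis.
3. The condition $d_j\ge3$ is necessary. Take $B$ Gaussian patches of size 2, with binary labels whose mean is the cosine of the sum of the $B$ polar angles. Every patch needs a filter. Yet the rotated targets differ by a single phase, so a constant number of examples gives small constant error.
4. The algorithm of Theorem 3 knows the target up to rotation and need not be efficient. It shows that no argument based on this symmetry alone can improve much on Theorem 1. Gradient descent on a particular network may need more examples.
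5. The constants in the proof are very large.

## 6 Conclusion

We have shown that a network with a dense input layer needs a number of examples proportional to the number of input weights its target requires. Weight sharing lowers this cost only by lowering that number. The number of tokens in an example plays no further role.

Several questions remain. We expect Theorem 2 to hold for every compact connected Lie group, with $w(E)$ replaced by the codimension of a closed subgroup. That would cover input layers with unitary symmetries. It would also be useful to remove the factor $\ln(1/\tau)$ between Theorems 1 and 3, presumably by charging each filter for the precision it needs. Finally, we do not know what should replace $\Delta(w)$ when the instances reveal part of the basis.

## Appendix A. Proof of Lemma 9

All sums over $j$ run over the active blocks, and $U$ now denotes only its components in these blocks. Put $D=\sum_jn_j^2$. By (1) we must show that $I(U;S_E)\ge10^{-8}D$.

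**Generators.** In block $j$ use an eigenbasis of $\rho_j$. Let $\Omega_j$ index all eigenvectors except the top $\lfloor n_j/100\rfloor$. Their eigenvalues are at most $100/n_j$. With $s_j=\sqrt{n_j/t_j}$, every real $u$ in their span therefore satisfies
$$s_j\|c(u)f\|\le10\,\|u\|.\tag{3}$$

For a matrix $M$ write $L(M)=\sum_{p,p'}M_{pp'}c_p^*c_{p'}$. Then $[L(M),L(M')]=L([M,M'])$, and $\pi(e^M)=e^{L(M)}$ when $M$ is real, antisymmetric and block diagonal. For each pair $\alpha=\{a<b\}$ inside some $\Omega_j$, define the skew-adjoint operator
$$L_\alpha=s_j(c_a^*c_b-c_b^*c_a).$$
The anticommutation relations give
$$\mathcal C:=\sum_\alpha L_\alpha^*L_\alpha=\sum_js_j^2\,N_j\big(|\Omega_j|-N_j\big),\qquad N_j=\sum_{a\in\Omega_j}c_a^*c_a .$$

On $\mathcal H$ we have $0\preceq N_j\preceq t_jI$, so $\mathcal C\preceq DI$. Since block $j$ is spread, $\langle f,N_jf\rangle\ge t_j/2$. Also $|\Omega_j|-t_j\ge0.74\,n_j$. Hence the Gram matrix $\Gamma_{\alpha\beta}=\operatorname{Re}\langle L_\alpha f,L_\beta f\rangle$ satisfies
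$$D/3\le\operatorname{tr}\Gamma\le D .$$

**A local Gaussian problem.** Let $\xi=(\xi_\alpha)$ be a standard Gaussian vector independent of $(U,S_E)$, and put $Z=\sum_\alpha\xi_\alpha L_\alpha$. By Wick's formula,
$$\mathbb E\|Z^2f\|^2=\|\mathcal Cf\|^2+\sum_{\alpha,\beta}\|L_\alpha L_\beta f\|^2+\sum_{\alpha,\beta}\langle L_\alpha L_\beta f,L_\beta L_\alpha f\rangle\le3D^2 .$$
Let $A$ be the antisymmetric matrix with $L(A)=Z/(10\sqrt D)$. Since $L(A)$ is skew-adjoint,
$$\|\pi(e^A)f-f-L(A)f\|\le\tfrac12\|L(A)^2f\|.$$
The right side has root mean square at most $0.01$.

Put $V=Ue^{-A}$, which is Haar distributed and independent of $\xi$. Then
$$I(\xi;V,S_E)=I(\xi;S_E\mid V)\le I(\xi,V;S_E)=I(U;S_E).$$
Let $g=\mathbb E[\pi(U)f\mid S_E]$. The vector $\pi(V)^{-1}g$ estimates $\pi(e^A)f$ with root mean square error at most $\sqrt\eta=0.01$. So $\pi(V)^{-1}g-f$ estimates $L(A)f$ with root mean square error at most $0.02$. Rescaling, $Zf$ can be estimated from $(V,S_E)$ with mean square error at most $D/25$.

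Let $\hat\xi=\mathbb E[\xi\mid V,S_E]$ and $K=\mathbb E\,\hat\xi\hat\xi^\top$, so that $0\preceq K\preceq I$. The best estimator of $Zf$ is $\sum_\alpha\hat\xi_\alpha L_\alpha f$, and its error is $\operatorname{tr}\Gamma-\operatorname{tr}(\Gamma K)$. A distribution with mean $v$ has relative entropy at least $\|v\|^2/2$ with respect to the standard Gaussian. Therefore
$$\operatorname{tr}(\Gamma K)\ge D/4,\qquad\|K\|_F^2\le\operatorname{tr}K\le2\,I(U;S_E).\tag{4}$$

It remains to show that $\operatorname{tr}(\Gamma K)$ can be this large only if $\|K\|_F$ is large.

**Lemma 10.** *Fix a block $j$. For each $a\in\Omega_j$, let $y^a$ be a real vector indexed by the pairs of all active blocks, and let $Y_a=\sum_\beta y^a_\beta L_\beta$. Then*
$$\Big\|\sum_{a}c_aY_af\Big\|^2\le4\sum_a\|Y_af\|^2+2000\,n_j\sum_a\|y^a\|^2 .$$

**Proof.** The indices $a,b$ run over $\Omega_j$, and $p$ runs over all basis vectors. Write $Y_a=L(M^a)$ with $M^a$ antisymmetric, and put
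$$z_{a,p}=[c_p,Y_a]=\sum_{p'}M^a_{pp'}c_{p'},\qquad\mu_a^2=\sum_p\|z_{a,p}f\|^2 .$$
Let $\mu^2=\sum_a\mu_a^2$ and $\sigma^2=\sum_a\|Y_af\|^2$. Each row of $M^a$ is supported in a single $\Omega_i$, with entries of the form $\pm s_iy^a_\beta$. So (3) gives $\mu_a^2\le200\|y^a\|^2$.

Since the $Y_a$ are skew-adjoint,
$$Y_a^*Y_b-Y_b^*Y_a=-L([M^a,M^b])=\sum_p\big(z_{a,p}^*z_{b,p}-z_{b,p}^*z_{a,p}\big).$$
Each $z$ anticommutes with each $c_a$, so $\|zc_af\|\le\|zf\|$. Hence the displayed operator, paired between $c_af$ and $c_bf$, has absolute value at most $2\mu_a\mu_b$. Summing over $a$ and $b$,
$$\Big\|\sum_aY_ac_af\Big\|^2\le2n_j\mu^2+\sum_{a,b}\langle Y_bc_af,\,Y_ac_bf\rangle .$$

Substitute $Y_bc_a=c_aY_b-z_{b,a}$ and $Y_ac_b=c_bY_a-z_{a,b}$, and expand the last sum into four terms. Anticommutation gives the main term a favorable sign:
$$\sum_{a,b}\langle c_aY_bf,\,c_bY_af\rangle=\sigma^2-\Big\|\sum_ac_a^*Y_af\Big\|^2\le\sigma^2 .$$
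By Cauchy–Schwarz, each of the two mixed terms is at most $\sqrt{n_j}\,\sigma\mu$ in absolute value, and the last term is at most $\mu^2$. Thus
$$\Big\|\sum_aY_ac_af\Big\|^2\le2\sigma^2+4n_j\mu^2 .$$

Finally, $\sum_ac_aY_af=\sum_aY_ac_af+\sum_az_{a,a}f$, and the last sum has norm at most $\sqrt{n_j}\,\mu$. This gives the bound $4\sigma^2+10n_j\mu^2$, and the lemma follows. ∎

**Completing the proof.** For $\alpha=\{a<b\}$ put $Y_{ab}=\sum_\beta K_{\alpha\beta}L_\beta$ and $Y_{ba}=-Y_{ab}$, and let $Y_{aa}=0$. By (3),
$$\operatorname{tr}(\Gamma K)=\operatorname{Re}\sum_j\sum_{b\in\Omega_j}\Big\langle s_jc_bf,\sum_{a\in\Omega_j}c_aY_{ab}f\Big\rangle\le10\sum_j\sum_{b\in\Omega_j}\Big\|\sum_{a\in\Omega_j}c_aY_{ab}f\Big\| .$$

Apply Cauchy–Schwarz with weights $n_j$, noting that $\sum_j|\Omega_j|n_j\le D$. Then apply Lemma 10 for each $b$. Over all ordered pairs,
$$\sum\|Y_{ab}f\|^2=2\operatorname{tr}(K\Gamma K)\le2D,$$
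and the squared norms of the coefficient vectors sum to $2\|K\|_F^2$. We obtain
$$\operatorname{tr}(\Gamma K)^2\le100\,D\Big(\frac{8D}{\min_jn_j}+4000\,\|K\|_F^2\Big).$$
With (4) and $n_j\ge5\cdot10^4$, this gives
$$D^2/16\le D^2/32+8\cdot10^5\,D\,I(U;S_E).$$
Hence $I(U;S_E)\ge10^{-8}D$. ∎

## Appendix B. Proof of Theorem 3

Choose $E$ attaining $\Delta(w)$, and let $g=\Pi_Ef$. This is the average of $\pi(H)f$ over $H\in G_E$, so $|g|\le1$. The vector $\pi(Q)g-g$ is the average of $\pi(H)\big(\pi(H^{-1}QH)f-f\big)$. Conjugation preserves the distance to the identity, so $g$ satisfies the same stability assumption as $f$.

Let $F_j$ be a matrix whose columns are an orthonormal basis of $E_j$. The tuples $(O_jF_j)_j$ lie in the unit ball of the norm $\max_j\|\cdot\|_{\rm op}$, in a space of dimension $w(E)$. By the volume bound they have a $\tau/4$-net, given by rotations $O^{(1)},\dots,O^{(m)}$ with $m\le(9/\tau)^w$.

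Suppose that $F$ and $F'$ have orthonormal columns and $\|F-F'\|_{\rm op}\le\tau/4$. Put
$$A=F'F^\top+(I-F'F'^\top)(I-FF^\top).$$
Then $A-I=(F'-F)F^\top-F'(F'-F)^\top(I-FF^\top)$ has norm at most $\tau/2$. Also $AF=F'$ and $A^\top AF=F$. So the orthogonal matrix $Q=A(A^\top A)^{-1/2}$ satisfies $QF=F'$ and $\|Q-I\|_{\rm op}\le\tau$. In particular $\det Q=1$.

Apply this in every block. For each $O\in G$ we find an index $i$ and a rotation $Q$ within $\tau$ of the identity such that $O^{(i)}\in QOG_E$. Then $\pi(O^{(i)})g=\pi(QO)g$, and
$$\|\pi(O^{(i)})g-\pi(O)f\|\le\sqrt\delta+\sqrt{\Delta(w)} .$$

The algorithm draws a Haar rotation $O$ and applies it to all instances, which makes it rotation invariant. It then runs the exponentially weighted average forecaster with the $m$ experts $\pi(O^{(i)})g$. The square loss on $[-1,1]$ is $1/8$-exp-concave, so the regret is at most $8\ln m$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). Predicting with one of the forecaster's $k+1$ successive hypotheses, chosen uniformly, gives error at most
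$$\big(\sqrt\delta+\sqrt{\Delta(w)}\big)^2+\frac{8\ln m}{k+1}\le2\Delta(w)+2\delta+\frac{8w\ln(9/\tau)}{k+1}.\qquad∎$$
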